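# Equivalence of near-epoch dependence and weak dependence for lattice random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial limit theory commonly assumes that the data are near-epoch dependent (NED) on an unobserved strongly mixing input, whose mixing coefficients may grow with the sizes of the index sets. We determine what this assumption says about the law of the data. On a separated lattice without large holes, an integrable array is NED on some such input if and only if it is weakly dependent, in the sense that bounded Lipschitz functions of distant groups of observations become uncorrelated. The input is constructed explicitly. For polynomial rates we obtain a trade-off between the NED and mixing exponents, and a nonstationary example shows that it is optimal for NED exponents above half the dimension. Sitewise covariance inequalities characterize geometric NED. At geometric or superpolynomial rates, they also characterize NED on strongly mixing time series and causal NED on absolutely regular ones.

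*JEL classification:* C10, C21, C22

*Keywords:* Near-epoch dependence; Weak dependence; Strong mixing; Random fields; Association

## 1. Introduction

Strong mixing fails for processes as simple as an autoregression with Bernoulli innovations (Andrews, 1984). Econometrics has two main ways around this difficulty. The first requires each observation to be nearly determined by the nearby values of a mixing input process. This is near-epoch dependence, which originates with Ibragimov (1962) and was developed for spatial data by Jenish and Prucha (2012) and Jenish (2012). The second uses no input, and bounds the covariances of Lipschitz functions of the data. This is the weak dependence of Doukhan and Louhichi (1999); see also Bickel and Bühlmann (1999) and Ango Nze and Doukhan (2004). It underlies the network asymptotics of Kojevnikov et al. (2021) and the random field theory of Pan and Pan (2024).

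Jenish (2012) motivates the NED condition by its breadth, and supports this with autoregressive and moving average examples. How far the class extends is left open. The definition asserts the existence of an unobserved field, so it is usually checked only when a structural model supplies one. For associated processes, for instance, there is no evident candidate; cf. Doukhan and Neumann (2008).

It is known that NED implies covariance inequalities of the weak dependence type; see, e.g., Yuan and Spindler (2022, Proposition 4). In the other direction, there are results showing that the data are themselves mixing when they are discrete (Doukhan et al., 2012) or have sufficiently regular densities (Gorodetskii, 1977; Heinrichs, 2026). Andrews' example shows that such results need extra assumptions. We know of no general converse.

This paper proves the converse. With the size-dependent mixing coefficients used by Jenish (2012), every integrable weakly dependent array is NED on a mixing input, which may have to live on more sites than the data. No stationarity, density or model is assumed. We also find the exact worst-case trade-off between polynomial NED and mixing rates, for NED exponents above $d/2$. This range contains the exponents required by Jenish (2012). Finally, we characterize geometric NED and the classical time series versions with fast rates. For associated and Gaussian fields with uniformly bounded $2+\delta$ moments, the resulting criteria involve only covariances.

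Lemma B.2 of Jenish (2012) builds approximations of the data from a given input. We reverse that step and build an input from given approximations. Each observation is copied many times, with smaller and smaller measurement errors. Each copy is split into random shares, one for every site in a neighborhood of the observation, and finer copies use larger neighborhoods. All the shares together determine the copy, while any incomplete collection is pure noise. A region therefore sees accurately only the data deep inside it, and the remaining measurement error turns arbitrary events into Lipschitz functions.

The splitting is the standard additive form of secret sharing, a notion due to Blakley (1979) and Shamir (1979). Hiding information by parity constraints is also familiar from counterexamples on mixing; see the references in Bradley (2005, Section 2.6). Smoothing by added noise is classical. What we believe to be new is their use to construct an input, and the resulting theorems.

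Section 2 gives the definitions and Section 3 the equivalence theorem. Section 4 treats polynomial rates, and Section 5 treats geometric rates and time series. The proofs are in the Appendices.

## 2. DGP and dependence conditions

Equip $\mathbb R^d$ with the metric $\rho(i,j)=\max_l|i_l-j_l|$. The data are an array $\xi=\{\xi_{in},\,i\in\Gamma_n,\,n\ge1\}$ of integrable $\mathbb R^p$-valued random vectors, where the $\Gamma_n$ are arbitrary subsets of a lattice $\Gamma$. A single field is the special case in which nothing depends on $n$. The following assumption is in force throughout.

**Assumption 1.** Distinct points of $\Gamma\subset\mathbb R^d$ are at distance at least 1, and every point of $\mathbb R^d$ is within distance 1 of $\Gamma$.

The second requirement does not restrict the locations of the data. Every set satisfying the first is contained in a maximal such set, which satisfies both. The added sites carry only the input.

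For integers $s\ge0$, let $N_i(s)=\{j\in\Gamma:\rho(i,j)\le s\}$. An *input* is an array $\varepsilon=\{\varepsilon_{jn},\,j\in\Gamma\}$ of random vectors, possibly defined on an extension of the probability space. Put $\mathfrak F_{in}(s)=\sigma(\varepsilon_{jn}:j\in N_i(s))$. We write $\xi_K=(\xi_{in})_{i\in K}$, and similarly $\varepsilon_K$.

**Definition 1.** Let $1\le q<\infty$ and $\|\xi_{in}\|_q<\infty$. The array $\xi$ is *$L_q$-NED on $\varepsilon$* with coefficients $\psi(s)\downarrow0$ if
$$\sup_{n,\,i\in\Gamma_n}\|\xi_{in}-E(\xi_{in}\mid\mathfrak F_{in}(s))\|_q\le\psi(s).\tag{1}$$

For random elements $U$ and $V$, let $\alpha(U,V)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(U)$ and $B\in\sigma(V)$. Let $\beta(U,V)$ be the total variation distance between their joint law and the product of their marginal laws.

**Definition 2.** Let $\alpha(k,l,r)$ be the supremum of $\alpha(\varepsilon_K,\varepsilon_L)$ over $n$ and over $K,L\subset\Gamma$ with $|K|\le k$, $|L|\le l$ and $\rho(K,L)\ge r$. The input is *mixing* if $\alpha(k,l,r)\to0$ as $r\to\infty$ for all $k,l$.

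The usual quantitative form of this condition is
$$\alpha(k,l,r)\le(k+l)^\nu\,\widehat\alpha(r),\qquad \nu\ge0,\quad\widehat\alpha(r)\downarrow0.\tag{2}$$

A *test function* is a real Lipschitz function $f$ of finitely many $\mathbb R^p$-valued arguments, with $|f|\le1$. Its Lipschitz constant in the $i$th argument is $\mathrm{Lip}_if$, and $\mathrm{Lip}f=\max_i\mathrm{Lip}_if$. For disjoint finite $K,L\subset\Gamma_n$ we abbreviate $\mathrm{Cov}(f(\xi_K),g(\xi_L))$ to $\mathrm{Cov}(f,g)$, and put $k=|K|$ and $l=|L|$.

**Definition 3.** The array $\xi$ is *weakly dependent* with coefficients $\theta(r)\downarrow0$ if, for all $n,K,L$ and all test functions,
$$|\mathrm{Cov}(f,g)|\le kl\,(1+\mathrm{Lip}f)(1+\mathrm{Lip}\,g)\,\theta(\rho(K,L)).\tag{3}$$

This is the form used by Kojevnikov et al. (2021), with coefficients that are nonrandom and uniform in $n$. It covers the $\eta$-, $\kappa$- and $\lambda$-dependence conditions reviewed in Doukhan and Neumann (2008).

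There is an equivalent formulation. Let $w(N,r)$ be the supremum of $|\mathrm{Cov}(f,g)|$ subject to $k+l\le N$, $\rho(K,L)\ge r$ and $\mathrm{Lip}f,\mathrm{Lip}\,g\le1$. Then $\xi$ is weakly dependent if and only if $w(N,r)\to0$ for every $N$. Indeed, (3) gives $w(N,r)\le N^2\theta(r)$. Conversely, rescaling $f$ and $g$ gives (3) with $\theta(r)=\sup_{k,l}w(k+l,r)/(kl)$, which tends to zero because $w\le1$.

A rate is *geometric* if it is $O(e^{-cr})$ for some $c>0$. It is *superpolynomial* if it is $O(r^{-A})$ for every $A$.

## 3. The equivalence theorem

The main result rests on three lemmata. Call a set *3-connected* if any two of its points are joined by a chain within the set whose steps have length at most 3. Every $N_i(s)$ is 3-connected, by Lemma A.1.

The first lemma replaces variables attached to regions by variables attached to sites, without changing the mixing coefficients.

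**Lemma 1.** *Let $(V_a)$ be a countable family of $\mathbb R^p$-valued random vectors, and let $B_a\subset\Gamma$ be finite, nonempty and 3-connected. Write $V_K=(V_a:B_a\subset K)$. There is a real-valued field $(\varepsilon_j)_{j\in\Gamma}$ such that:*

*(a) each $V_a$ is a measurable function of $\varepsilon_{B_a}$;*

*(b) if $\rho(K,L)>3$, then $\alpha(\varepsilon_K,\varepsilon_L)=\alpha(V_K,V_L)$ and $\beta(\varepsilon_K,\varepsilon_L)=\beta(V_K,V_L)$.*

We apply this to noisy copies of the data. Given disjoint finite $K,L\subset\Gamma$, define the *depth* $s_i$ of $i\in K$ as the largest $s$ with $N_i(s)\subset K$. Depths in $L$ are defined in the same way.

**Lemma 2.** *For every $\xi$ and every positive sequence $\psi(s)\downarrow0$, there is a real-valued input with the following properties.*

*(a) Each $\xi_{in}$ is a measurable function of $(\varepsilon_{jn})_{j\in\Gamma}$, and*
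$$\|\xi_{in}-E(\xi_{in}\mid\mathfrak F_{in}(s))\|\le\psi(s)\quad\text{almost surely}.\tag{4}$$

*(b) For finite $K,L\subset\Gamma$ with $\rho(K,L)>3$,*
$$\alpha(\varepsilon_K,\varepsilon_L)\le\sup_{f,g}\big|\mathrm{Cov}\big(f(\xi_{K\cap\Gamma_n}),g(\xi_{L\cap\Gamma_n})\big)\big|,$$
*where the supremum is over test functions whose Lipschitz constant at each site $i$ is at most $8p/\psi(s_i)$.*

*(c) If $\xi$ is a strictly stationary field on $\mathbb Z^d$, then $(\xi,\varepsilon)$ is strictly stationary.*

The third lemma is the known implication, in the form we need.

**Lemma 3.** *If $\xi$ is $L_q$-NED on $\varepsilon$ and $\rho(K,L)\ge r>2s$, then*
$$|\mathrm{Cov}(f,g)|\le2(k\,\mathrm{Lip}f+l\,\mathrm{Lip}\,g)\psi(s)+4\alpha\big(k(2s+1)^d,\,l(2s+1)^d,\,r-2s\big).$$

**Theorem 1.** *Let $\|\xi_{in}\|_q<\infty$ for all $i,n$. The following are equivalent.*

*(a) $\xi$ is $L_q$-NED on some mixing input.*

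*(b) $\xi$ is weakly dependent.*

*(c) For every positive sequence $\psi(s)\downarrow0$ and every $\nu>0$, there is a real-valued input that satisfies (4), and satisfies (2) for some $\widehat\alpha$.*

*Moreover, (3) holds with superpolynomial $\theta$ if and only if some input satisfies (1) and (2) with superpolynomial $\psi$ and $\widehat\alpha$.*

Thus the two frameworks describe the same arrays. By part (c), the decay of $\psi$ says nothing about the data until a mixing rate is also specified. The choice of $q$ matters in (a) only through the existence of moments.

For stationary fields the condition reduces to a notion from ergodic theory. Let $T^v$ denote the shift by $v$. A stationary field is *mixing of all orders* if, for every finite collection of bounded measurable functions $f_a$ of the field,
$$E\prod_af_a(T^{v_a}\xi)\to\prod_aEf_a(\xi)$$
as all pairwise distances between the $v_a$ tend to infinity.

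**Corollary 1.** *A strictly stationary field on $\mathbb Z^d$ with $\|\xi_0\|_q<\infty$ is $L_q$-NED on an input that is mixing in the sense of Definition 2 if and only if it is mixing of all orders. The input can be taken jointly stationary with the field.*

For $d=2$, ordinary ergodic-theoretic mixing is not enough, by the example of Ledrappier (1978). For $d=1$, a recent preprint (OpenAI, 2026) states that it implies mixing of all orders. We do not use that result.

The input of Lemma 2 need not be independent, and it has no interpretation as a structural shock. It serves for results about the data that assume only (1) and (2). It does not serve for results that require independent innovations or a Lipschitz dependence on them.

## 4. Polynomial rates

Limit theorems need rates. In Assumption 2 of Jenish (2012), the mixing exponents $\mu$ and $\nu$ enter only through $\mu-d\nu$. This motivates the next definition.

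**Definition 4.** A pair $(\gamma,m)$ of positive numbers is *attainable* for $\xi$ if $\xi$ is $L_2$-NED with $\psi(s)=O(s^{-\gamma})$ on an input satisfying (2) with $\widehat\alpha(r)=O(r^{-\mu})$ and $\mu-d\nu\ge m$.

**Assumption 2.** The $\xi_{in}$ are square integrable. There are constants $C<\infty$, $\nu_0\ge0$, $0<\omega\le2$ and $b>d\nu_0$ such that, for all $n,K,L$ and all test functions,
$$|\mathrm{Cov}(f,g)|\le C(k+l)^{\nu_0}(1+\mathrm{Lip}f+\mathrm{Lip}\,g)^\omega\rho(K,L)^{-b}.$$

For example, $\eta$-dependence with $\eta(r)=O(r^{-b})$ gives $\nu_0=\omega=1$. Condition (3) with $\theta(r)=O(r^{-b})$ gives $\nu_0=\omega=2$.

**Theorem 2.** *Under Assumption 2, for every $\gamma>0$ there is a real-valued input that satisfies (4) with $\psi(s)=(1+s)^{-\gamma}$, and*
$$\alpha(k,l,r)\le C'(k+l)^{\nu_0+\omega\gamma/d}\,r^{-b}.$$
*Consequently, every pair of positive numbers with*
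$$\omega\gamma+m\le b-d\nu_0\tag{5}$$
*is attainable.*

One might expect a better construction to remove the trade-off in (5). The next theorem shows that none can.

**Theorem 3.** *Let $d\ge1$, $\nu_0\ge0$, $0<\omega\le2$ and $b>d\nu_0$. There is a uniformly bounded, real-valued, nonstationary array on $\mathbb Z^d$ that satisfies Assumption 2 and for which every attainable pair with $\gamma>d/2$ satisfies (5).*

To illustrate, consider the regression setting of Jenish (2012), with $p_x$ regressors and $2+\delta$ moments. Let the auxiliary constant $a$ in Assumptions 2(b)–(c) of that paper decrease to its lower limit. Those assumptions then ask for an attainable pair with
$$\gamma>\gamma_0=d(1+2/\delta)(3/2+1/p_x),\qquad m>m_0=2d(1+1/\delta).$$
By Theorems 2 and 3, our Assumption 2 guarantees such a pair exactly when $b>d\nu_0+\omega\gamma_0+m_0$.

## 5. Geometric rates and time series

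Condition (3) charges every site for the smallest distance between $K$ and $L$. We now charge each site for its own distance. For $i\in K$ put $d_i=\rho(i,L)$ and $\Lambda_i=\mathrm{Lip}_if$. For $i\in L$ put $d_i=\rho(i,K)$ and $\Lambda_i=\mathrm{Lip}_ig$. Given a positive nonincreasing function $\theta$ on $[0,\infty)$, consider the condition that
$$|\mathrm{Cov}(f,g)|\le\Big(\sum_{i\in K\cup L}(1+t_i)\Big)^{\nu}\theta(\rho(K,L))+\sum_{i\in K\cup L}\Lambda_i\,\theta(t_i)\tag{6}$$
for all $n,K,L$, all test functions and all $t_i\in[0,d_i]$. When $\nu=0$, only $t_i=d_i$ needs to be checked.

**Theorem 4.** *Let $\|\xi_{in}\|_q<\infty$. Some input satisfies (1) and (2), for some $\nu$, with geometric $\psi$ and $\widehat\alpha$ if and only if (6) holds, for a possibly different $\nu$, with geometric $\theta$.*

Next let $\Gamma=\mathbb Z$. The classical coefficients of the input have no size factor:
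$$\alpha(r)=\sup_{n,t}\alpha\big((\varepsilon_{jn})_{j\le t},(\varepsilon_{jn})_{j\ge t+r}\big),$$
and $\beta(r)$ is defined in the same way. Call $\xi$ *causally $L_q$-NED* on $\varepsilon$ if each $\xi_{tn}$ is a measurable function of $(\varepsilon_{jn})_{j\le t}$, and (1) holds with $\sigma(\varepsilon_{t-s,n},\dots,\varepsilon_{tn})$ in place of $\mathfrak F_{tn}(s)$.

Let $\mathfrak M_t=\sigma(\xi_{in}:i\le t)$. Take $r\ge1$, a finite set $L\subset\Gamma_n\cap[t+r,\infty)$ and weights $\Lambda_j\ge0$. Let $g$ range over the test functions with $\mathrm{Lip}_jg\le\Lambda_j$, and put
$$\Delta(g)=|E(g(\xi_L)\mid\mathfrak M_t)-Eg(\xi_L)|,$$
computed from a regular conditional distribution. The following conditions are to hold for all $n,t,r,L$ and all weights:
$$\sup_gE\Delta(g)\le\theta(r)+\sum_{j\in L}\Lambda_j\theta(j-t),\tag{7}$$
$$E\sup_g\Delta(g)\le\theta(r)+\sum_{j\in L}\Lambda_j\theta(j-t).\tag{8}$$
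They are sitewise versions of $\theta$-dependence (Dedecker and Doukhan, 2003) and $\tau$-dependence (Dedecker and Prieur, 2004), respectively.

**Theorem 5.** *Let $\Gamma=\mathbb Z$ and $\|\xi_{tn}\|_q<\infty$. Let "fast" mean geometric throughout, or superpolynomial throughout.*

*(a) $\xi$ is $L_q$-NED with fast $\psi$ on an input with fast $\alpha(r)$ if and only if (6) holds, with $\nu=0$ and fast $\theta$, whenever $\max K<\min L$.*

*(b) $\xi$ is causally $L_q$-NED with fast $\psi$ on an input with fast $\alpha(r)$ if and only if (7) holds with fast $\theta$.*

*(c) $\xi$ is causally $L_q$-NED with fast $\psi$ on an input with fast $\beta(r)$ if and only if (8) holds with fast $\theta$.*

*If instead $\theta(r)=O(r^{-b})$ and $0<\gamma<b-1$, each of the three conditions gives the corresponding representation with $\psi(s)=O(s^{-\gamma})$ and mixing coefficients $O(r^{-(b-1-\gamma)})$.*

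Condition (3) cannot replace (6) in part (a). To see this, let $r=\lceil\log n\rceil+1$, and let row $n$ consist of uniform signs on $\{0\}\cup\{r,\dots,r+n\}$, conditioned to have product one. A covariance vanishes unless $K\cup L$ is the whole row, in which case $kl\ge n$ and $\rho(K,L)\le r$. So (3) holds with geometric $\theta$. However, the sign at 0 has covariance one with the product of the others. This violates (6) with $\nu=0$ for every summable $\theta$.

We end with an application. Real square integrable fields that are associated, negatively associated or Gaussian satisfy
$$|\mathrm{Cov}(f,g)|\le\sum_{i\in K}\sum_{j\in L}\mathrm{Lip}_if\;\mathrm{Lip}_jg\;|\mathrm{Cov}(\xi_{in},\xi_{jn})|\tag{9}$$
for disjoint finite $K,L$; see Bulinski and Shashkin (2007, Chapter 1). Let $c(r)$ be the supremum of $|\mathrm{Cov}(\xi_{in},\xi_{jn})|$ over $n$ and $\rho(i,j)\ge r$.

**Corollary 2.** *Suppose that (9) holds and $\sup_{n,i}E|\xi_{in}|^{2+\delta}<\infty$ for some $\delta>0$. Then $\xi$ is $L_2$-NED on a mixing input if and only if $c(r)\to0$. Some input satisfies (1), with $q=2$, and (2) with fast $\psi$ and $\widehat\alpha$ if and only if $c$ is fast. When $\Gamma=\mathbb Z$, the last statement also holds with the classical $\alpha(r)$ in place of $\widehat\alpha(r)$.*

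**Example** (*Spatial autoregression with complementarities*). Consider the model
$$X_i=F\big((X_{i-j})_{0<|j|\le r};u_i\big),\qquad i\in\mathbb Z^d,$$
with i.i.d. real shocks $u_i$. Proposition 1 of Jenish (2012) gives geometric NED when $F$ is a contraction. Suppose instead that $F$ is real-valued, bounded, continuous and nondecreasing in every argument. Iteration from the constant $\sup F$ converges to the greatest solution. That solution is nondecreasing in the shocks, and hence associated (Esary et al., 1967). By Corollary 2, it is geometrically NED on some input with geometric $\widehat\alpha$ exactly when its covariances decay geometrically.

## Appendix A. A lattice lemma

Throughout the Appendices, $C$ denotes a constant that does not depend on $n$ and may change between occurrences. We usually omit the index $n$.

**Lemma A.1.** *The set $N_i(s)$ is 3-connected, $|N_i(s)|\le(2s+1)^d$, and $s\le2|N_i(s)|^{1/d}$.*

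**Proof.** Let $j\in N_i(s)$ with $t=\rho(i,j)>3$. Take the point of the segment from $j$ to $i$ at distance 2 from $j$, and a site $j'$ within distance 1 of it. Then $\rho(j,j')\le3$ and $\rho(i,j')\le t-1$. Repeating this step connects $j$ to $i$ within $N_i(s)$.

The open cubes of side 1 centered at the sites of $N_i(s)$ are disjoint and lie in a cube of side $2s+1$. This gives the upper bound. For $s\ge1$, the closed cubes of side 2 centered at these sites cover the cube of side $2(s-1)$ centered at $i$. Hence $s\le1+|N_i(s)|^{1/d}\le2|N_i(s)|^{1/d}$. □

In particular, with $N=|K|+|L|$, the depths satisfy
$$s_i\le2N^{1/d},\qquad s_i<d_i,\tag{A.1}$$
where $d_i$ is the distance from $i$ to the other set.

## Appendix B. Proofs for Section 3

### B.1. Proof of Lemma 1

Fix Borel isomorphisms $\iota:\mathbb R^p\to\mathbb T=\mathbb R/\mathbb Z$ and $\jmath:\mathbb T^{\mathbb N}\to\mathbb R$. For each $a$ choose an anchor $j_a\in B_a$. Take variables $U_{a,j}$, $j\in B_a\setminus\{j_a\}$, that are uniform on $\mathbb T$, mutually independent and independent of $V=(V_a)$. Define the shares
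$$S_{a,j}=U_{a,j}\quad(j\ne j_a),\qquad S_{a,j_a}=\iota(V_a)-\sum_{j\ne j_a}U_{a,j}.$$
Let $\varepsilon_j$ be the image under $\jmath$ of the list $(S_{a,j}:j\in B_a)$, padded with zeros if it is finite. The shares of $V_a$ sum to $\iota(V_a)$, which proves (a).

Conditionally on $V$, any proper subfamily of the shares of $V_a$ is i.i.d. uniform. This is clear if the anchor is omitted. If another site $j$ is omitted, then $U_{a,j}$ makes the anchor's share uniform and independent of the remaining shares.

Let $\rho(K,L)>3$. Divide the indices into three classes: those with $B_a\subset K$, those with $B_a\subset L$, and the rest. A 3-connected subset of $K\cup L$ lies in $K$ or in $L$. So for an index in the third class, some site of $B_a$ is outside $K\cup L$.

Let $Z_K$ consist of the $U_{a,j}$ of the first class and the third-class shares held in $K$. Define $Z_L$ in the same way, using the second class. Different indices use independent uniforms, so the preceding observations show that $Z_K$, $Z_L$ and $V$ are mutually independent. Moreover, $\varepsilon_K$ is a function of $(V_K,Z_K)$, and $\varepsilon_L$ is a function of $(V_L,Z_L)$.

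It follows that, for $A\in\sigma(\varepsilon_K)$ and $B\in\sigma(\varepsilon_L)$,
$$P(A\cap B)-P(A)P(B)=\mathrm{Cov}\big(P(A\mid V_K),P(B\mid V_L)\big).$$
A $[0,1]$-valued variable is an integral of indicators, so the right-hand side is at most $\alpha(V_K,V_L)$ in absolute value.

Total variation distance is unchanged when both measures are multiplied by the law of $(Z_K,Z_L)$, and it does not increase under measurable maps. Hence $\beta(\varepsilon_K,\varepsilon_L)\le\beta(V_K,V_L)$. Both reverse inequalities follow from (a). □

### B.2. Proof of Lemma 2

We treat each row separately. For $i\in\Gamma_n$ and $h\in\mathbb Z$, let $W_{i,h}$ be uniform on $[-2^{-h},2^{-h}]^p$. Take these variables mutually independent and independent of $\xi$. Let $h(s)$ be the least integer with $2^{-h(s)}\le\psi(s)/(4\sqrt p)$. Then $h(s)$ is nondecreasing, and $2^{h(s)}<8\sqrt p/\psi(s)$. Put
$$V_{i,s}=\xi_i+\sum_{h\ge h(s)}W_{i,h},\qquad B_{i,s}=N_i(s),$$
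and let $\varepsilon$ be the field given by Lemma 1.

*Part (a).* The vector $V_{i,s}$ is $\mathfrak F_i(s)$-measurable, and $\|V_{i,s}-\xi_i\|\le\psi(s)/2$. Hence $\xi_i=\lim_sV_{i,s}$, and
$$\|\xi_i-E(\xi_i\mid\mathfrak F_i(s))\|\le\|\xi_i-V_{i,s}\|+\|E(V_{i,s}-\xi_i\mid\mathfrak F_i(s))\|\le\psi(s).$$

*Part (b).* Here $V_K=(V_{i,s}:i\in K\cap\Gamma_n,\ s\le s_i)$. Let $F$ be a measurable function of $V_K$ with $|F|\le1$. Let $f(x)$ be its integral over the $W$'s when $\xi_{K\cap\Gamma_n}$ is set equal to $x$.

Every $V_{i,s}$ with $s\le s_i$ contains the summand $W_{i,h(s_i)}$. Thus $x_i$ and $W_{i,h(s_i)}$ enter $F$ only through their sum. The $L_1$ distance between the uniform density on $[-a,a]^p$ and its translate by $z$ is at most $\sqrt p\,\|z\|/a$. Integrating first over $W_{i,h(s_i)}$ therefore gives
$$\mathrm{Lip}_if\le\sqrt p\,2^{h(s_i)}\le8p/\psi(s_i).\tag{B.1}$$

Obtain $g$ from a function $G$ of $V_L$ in the same way. Since $V_K$ and $V_L$ involve disjoint sets of $W$'s, $\mathrm{Cov}(F,G)=\mathrm{Cov}(f,g)$. Now take $F$ and $G$ to be indicators and apply Lemma 1(b).

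*Part (c).* Use $i$ as the anchor of $B_{i,s}$. List the shares held at $j$ according to a fixed enumeration of the pairs $(i-j,s)$. Then $\varepsilon$ is a shift-equivariant function of $\xi$ and of an independent i.i.d. field. □

### B.3. Proof of Lemma 3

Let $f'$ and $g'$ be the variables obtained by replacing each $\xi_i$ with $E(\xi_i\mid\mathfrak F_i(s))$. Then
$$|\mathrm{Cov}(f,g)-\mathrm{Cov}(f',g')|\le2E|f-f'|+2E|g-g'|\le2(k\,\mathrm{Lip}f+l\,\mathrm{Lip}\,g)\psi(s).$$
By Lemma A.1, $f'$ and $g'$ depend on at most $k(2s+1)^d$ and $l(2s+1)^d$ input sites. These two sets are at distance at least $r-2s$. Variables bounded by one satisfy $|\mathrm{Cov}(U,V)|\le4\alpha(U,V)$, which gives the result. □

### B.4. Proof of Theorem 1

*Step 1. Equivalence.* Clearly (c) implies (a). Under (a), let $r\to\infty$ and then $s\to\infty$ in Lemma 3. This gives $w(N,r)\to0$ for every $N$, which is (b).

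Assume (b), and take the input of Lemma 2. Let $\rho(K,L)\ge r>3$ and $N=|K|+|L|$. By (3) and (A.1),
$$\alpha(\varepsilon_K,\varepsilon_L)\le\Phi(N)\theta(r),\qquad\Phi(N)=N^2\big(1+8p/\psi(2N)\big)^2.$$
So the inequality in (2) holds with $\widehat\alpha(r)=1$ for $r\le3$ and
$$\widehat\alpha(r)=\sup_{N\ge1}N^{-\nu}\min\{1,\Phi(N)\theta(r)\},\qquad r>3.\tag{B.2}$$
Each term tends to zero as $r\to\infty$, and the $N$th term is at most $N^{-\nu}$. Hence $\widehat\alpha(r)\downarrow0$, which proves (c).

*Step 2. From superpolynomial NED to (3).* We may assume $\nu\ge1$. Use Lemma 3 with $s=\lfloor r/3\rfloor$. Its second term is at most one, and is therefore bounded by its own $\nu$th root. That root is at most $C(k+l)r^d\,\widehat\alpha(r/3)^{1/\nu}$. Since $k+l\le2kl$, (3) holds with superpolynomial $\theta$.

*Step 3. From (3) to superpolynomial NED.* Choose $1<z_1<z_2<\cdots$, tending to infinity, such that $\theta(r)\le r^{-4j^2}$ whenever $r\ge z_j^{1/j}$. Put $\psi(s)=1$ for $s<z_1$, and $\psi(s)=s^{-j}$ for $z_j\le s<z_{j+1}$. This function is nonincreasing and superpolynomial.

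Fix an integer $A\ge2$. In (B.2), the terms with $2N>r^A$ are at most $2^\nu r^{-A\nu}$. For the other terms, define $j$ by $z_j\le r^A<z_{j+1}$. For large $r$ we have $j\ge A$, so that $r\ge z_j^{1/j}$, and
$$\Phi(N)\theta(r)\le Cr^{2A+2Aj-4j^2}\le Cr^{2A-2A^2}.$$
Since $A$ is arbitrary, $\widehat\alpha$ is superpolynomial. □

### B.5. Proof of Corollary 1

By Theorem 1 and Lemma 2(c), it suffices to show that weak dependence is equivalent to mixing of all orders.

Assume weak dependence. When the $f_a$ are test functions of finitely many coordinates, the required limit follows from (3) by splitting off one factor at a time. The general case follows by bounded approximation in $L_1$.

Conversely, assume mixing of all orders, and suppose that $w(N,r)\not\to0$ for some $N$. Choose a sequence of sets $K,L$ and 1-Lipschitz test functions with $k+l\le N$, $\rho(K,L)\to\infty$ and $|\mathrm{Cov}(f,g)|$ bounded away from zero. Label the sites. Along a subsequence, $k$ and $l$ are constant, and the difference of any two labeled sites is either constant or tends to infinity.

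The sites then form clusters of fixed shape that move apart, each lying in $K$ or in $L$. By mixing of all orders, the law of $(\xi_K,\xi_L)$ converges weakly to the product of the cluster laws. The product of the laws of $\xi_K$ and $\xi_L$ has the same limit. Weak convergence is uniform over uniformly bounded, uniformly Lipschitz functions, such as the products $f(x)g(y)$. Hence $\mathrm{Cov}(f,g)\to0$, a contradiction. □

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 2

Apply Lemma 2 with $\psi(s)=(1+s)^{-\gamma}$. By (A.1), the test functions in part (b) of that lemma have Lipschitz constants at most $CN^{\gamma/d}$. For $\rho(K,L)\ge r>3$, Assumption 2 then gives
$$\alpha(\varepsilon_K,\varepsilon_L)\le CN^{\nu_0+\omega\gamma/d}r^{-b}.$$
Smaller $r$ are covered by enlarging $C$. With $\mu=b$ and $\nu=\nu_0+\omega\gamma/d$, we have $\mu-d\nu=b-d\nu_0-\omega\gamma$. □

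### C.2. Proof of Theorem 3

We use two standard tools: the norm bound for Hadamard matrices, often called Lindsey's lemma, and Gaussian sign rounding. The latter yields a special case of the Hilbert space covariance inequality of Dehling and Philipp (1982).

*Step 1. The array.* Put $D=b-d\nu_0$. Let $(\gamma_n)$ be a sequence of rationals in $(0,D/\omega)$ that takes each such value infinitely often. Put
$$m_n=D-\omega\gamma_n,\qquad h=\lceil2m_n\log_2n\rceil,\qquad\ell=n^{-\gamma_n}.$$
For all large $n$ we have $2\le2h\le n$. Set the finitely many other rows equal to zero.

Let $Q=\{1,\dots,n\}^d$, $Q'=Q+(4n,0,\dots,0)$ and $\Gamma_n=Q\cup Q'$. Call the sites $(2a,1,\dots,1)$, $1\le a\le h$, and their translates in $Q'$ *marked*. All other sites are *plain*. The *corners* are the plain site $(1,\dots,1)$ and its translate.

For $x\in\{-1,1\}^{\Gamma_n}$, let $u,v\in\{0,1\}^h$ list the bits $(1-x_i)/2$ at the marked sites of $Q$ and $Q'$. Put
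$$\chi=\prod_{i\in Q}x_i,\qquad\chi'=\prod_{i\in Q'}x_i,\qquad H(x)=\chi\chi'(-1)^{u\cdot v}.$$
Changing a plain sign reverses $H$. Hence $1+H$ is a probability density with respect to the uniform law. Under this density, the signs on any set that omits a plain site are independent and uniform. Draw $x$ from it. Set $\xi_{in}=\ell x_i$ at the two corners, and $\xi_{in}=x_i$ elsewhere.

*Step 2. Assumption 2 holds.* The case $\rho(K,L)\le2$ is covered by taking $C\ge2^b$. Suppose that $\rho(K,L)\ge3$ and $\mathrm{Cov}(f,g)\ne0$. Then $K\cup L$ contains every plain site, so $k+l\ge2(n^d-h)\ge n^d$.

All sites with odd first coordinate are plain. Therefore $(K\cup L)\cap Q$ is connected by steps of length at most 2, and lies entirely in $K$ or entirely in $L$. The same holds for $Q'$. So we may assume $K\subset Q$ and $L\subset Q'$.

Writing $E_0$ for expectation under the uniform law, we have $\mathrm{Cov}(f,g)=E_0(fgH)$. Since $H$ is odd in each corner sign, we may replace $f$ and $g$ by their odd parts in those signs. These are bounded by $\min\{1,\ell\Lambda\}$ and $\min\{1,\ell\Lambda'\}$, where $\Lambda$ and $\Lambda'$ are the Lipschitz constants at the corners.

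The matrix $((-1)^{u\cdot v})_{u,v}$ has operator norm $2^{h/2}$. Fixing the plain signs and averaging over $u$ and $v$, we obtain
$$|\mathrm{Cov}(f,g)|\le2^{-h/2}\min\{1,\ell\Lambda\}\min\{1,\ell\Lambda'\}.\tag{C.1}$$
Because $\omega\le2$, the right-hand side is at most
$$n^{-m_n}\ell^\omega(1+\mathrm{Lip}f+\mathrm{Lip}\,g)^\omega=n^{d\nu_0-b}(1+\mathrm{Lip}f+\mathrm{Lip}\,g)^\omega.$$
Since $k+l\ge n^d$ and $\rho(K,L)\le5n$, Assumption 2 follows.

*Step 3. Recovering the signs from an input.* Suppose that $(\gamma,m)$ is attainable, with $\gamma>d/2$ and $\omega\gamma+m>D$. Choose a rational $\gamma_*$ with
$$\max\{0,(D-m)/\omega\}<\gamma_*<\min\{\gamma,D/\omega\}.$$
Restrict attention to the rows with $\gamma_n=\gamma_*$. In these rows $m_n$ equals $m_*=D-\omega\gamma_*$, which is less than $m$.

Let $\widehat x_i$ be the sign of $E(\xi_{in}\mid\mathfrak F_{in}(n))$, with $\mathrm{sign}\,0=1$. If $\widehat x_i\ne x_i$, the approximation error is at least $|\xi_{in}|$. By Chebyshev's inequality,
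$$e_n:=\sum_{i\in\Gamma_n}P(\widehat x_i\ne x_i)\le C\big(n^{d-2\gamma}+n^{2\gamma_*-2\gamma}\big)\to0.$$
Since $H(x)=1$ almost surely, $EH(\widehat x)\ge1-2e_n$.

Let $E^\otimes$ denote expectation under the product of the laws of $\widehat x_Q$ and $\widehat x_{Q'}$. Each of $x_Q$ and $x_{Q'}$ is uniform, so this product is within total variation distance $e_n$ of the uniform law. As $E_0H=0$,
$$EH(\widehat x)-E^\otimes H\ge1-4e_n.\tag{C.2}$$

*Step 4. The lower bound on mixing.* Let $(\zeta_y)_{y\in\{0,1\}^h}$ be independent standard normal variables. Define functions of the signs in $Q$ and in $Q'$ by
$$F_\zeta=\chi\,\mathrm{sign}(\zeta_u),\qquad G_\zeta=\chi'\,\mathrm{sign}\Big(\sum_y(-1)^{y\cdot v}\zeta_y\Big).$$
For centered jointly normal variables with correlation $c$, the expected product of their signs is $(2/\pi)\arcsin c$. Hence, at every configuration of signs,
$$E_\zeta(F_\zeta G_\zeta)=\frac2\pi\arcsin(2^{-h/2})\,H.$$
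For each $\zeta$, the covariance of $F_\zeta(\widehat x_Q)$ and $G_\zeta(\widehat x_{Q'})$ is at most $4\alpha(\widehat x_Q,\widehat x_{Q'})$. Averaging over $\zeta$ and using (C.2), we find that for large $n$
$$4\alpha(\widehat x_Q,\widehat x_{Q'})\ge\frac2\pi\,2^{-h/2}(1-4e_n)\ge\frac14\,n^{-m_*}.$$
On the other hand, $\widehat x_Q$ and $\widehat x_{Q'}$ depend on two sets of $(3n)^d$ input sites at distance at least $n$. So
$$\alpha(\widehat x_Q,\widehat x_{Q'})\le Cn^{d\nu-\mu}\le Cn^{-m}.$$
This contradicts $m_*<m$. □

## Appendix D. Proofs for Section 5

### D.1. Proof of Theorem 4

*Necessity.* Repeat the proof of Lemma 3, now replacing $\xi_i$ by $E(\xi_i\mid\mathfrak F_i(\lfloor t_i/3\rfloor))$. For $i\in K$ and $j\in L$, both $t_i$ and $t_j$ are at most $\rho(i,j)$. The two sets of input sites are therefore at distance at least $\rho(K,L)/3$. Their total size is at most
$$\sum_i(1+t_i)^d\le\Big(\sum_i(1+t_i)\Big)^d.$$
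This gives (6) with exponent $d\nu$ and any
$$\theta(t)\ge\max\{4\widehat\alpha(t/3),\,2\psi(\lfloor t/3\rfloor)\}.\tag{D.1}$$

*Sufficiency.* Let $\theta(t)\le Ce^{-ct}$, and apply Lemma 2 with $\psi(s)=e^{-cs/2}$. Let $\rho(K,L)\ge r>3$. Passing to $K\cap\Gamma_n$ and $L\cap\Gamma_n$ can only increase distances. By (A.1), we may therefore take $t_i=\max\{r,s_i\}$ in (6). Then
$$\Lambda_i\theta(t_i)\le Ce^{cs_i/2-ct_i}\le Ce^{-cr/2},\qquad\sum_i(1+t_i)\le CN^2r.$$
Consequently,
$$\alpha(\varepsilon_K,\varepsilon_L)\le CN^{2\nu}r^\nu e^{-cr}+CNe^{-cr/2}.$$
This is (2) with exponent $\max\{2\nu,1\}$ and geometric $\widehat\alpha$. □

### D.2. Proof of Theorem 5

*Necessity in (a).* In the first part of the preceding proof, $\max K<\min L$ implies that one set of input sites lies to the left of the other. The classical coefficient therefore applies. This gives (6) with $\nu=0$, and with $\alpha$ in place of $\widehat\alpha$ in (D.1).

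*Necessity in (b) and (c).* For $j\in L$, replace $\xi_j$ by its conditional expectation given $\varepsilon_{j-s},\dots,\varepsilon_j$, where $s=\lfloor(j-t)/2\rfloor$. This changes the left-hand sides of (7) and (8) by at most
$$2\sum_j\Lambda_j\psi(\lfloor(j-t)/2\rfloor).$$
The new variables depend only on inputs at times $t+\lceil r/2\rceil$ or later. By causality, $\mathfrak M_t\subset\sigma(\varepsilon_j:j\le t)$. After the replacement, the two left-hand sides are thus at most $4\alpha(\lceil r/2\rceil)$ and $2\beta(\lceil r/2\rceil)$, respectively.

*Sufficiency.* The classical coefficients are suprema of the corresponding coefficients for finite sets $K\subset(-\infty,t]$ and $L\subset[t+r,\infty)$. We show that, for $r>3$, the relevant coefficient is at most
$$\theta(r)+16p\sum_{s\ge0}\frac{\theta(r+s)}{\psi(s)}.\tag{D.2}$$

In (a), use the input of Lemma 2. A site $t-s$ of $K$, or a site $t+r+s$ of $L$, has depth at most $s$ and distance at least $r+s$ from the other set. Lemma 2(b) and (6) give (D.2).

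In (b) and (c), use the variables $V_{i,s}$ of Section B.2 with the one-sided sets $B_{i,s}=\{i-s,\dots,i\}$. Lemma 1 and the proof of Lemma 2(a) give a causal representation with coefficients $\psi$.

The family $V_K$ is measurable with respect to $\mathfrak G=\mathfrak M_t\vee\sigma(W_{i,h}:i\le t)$. The family $V_L$ contains only variables $V_{j,s}$ with $j\in L$ and $s\le j-t-r$. Let $G$ be a function of $V_L$ with $|G|\le1$. Integrating out its noise as in (B.1) gives a test function $g$ with
$$E(G\mid\mathfrak G)=E(g(\xi_{L\cap\Gamma_n})\mid\mathfrak M_t),\qquad\mathrm{Lip}_jg\le\Lambda_j:=8p/\psi(j-t-r).$$
The same integration expresses the conditional law of $V_L$ given $\mathfrak G$ in terms of that of $\xi_{L\cap\Gamma_n}$ given $\mathfrak M_t$, so the identity holds simultaneously for all $G$. Taking $G$ to be an indicator, we obtain
$$\alpha(V_K,V_L)\le\sup_gE\Delta(g),\qquad\beta(V_K,V_L)\le E\sup_g\Delta(g).$$
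Now Lemma 1(b), together with (7) or (8), gives (D.2).

It remains to choose $\psi$. If $\theta$ is fast, take $\psi=\sqrt\theta$. The series in (D.2) is then at most $\sum_{s\ge r}\sqrt{\theta(s)}$, which is fast. If $\theta(r)=O(r^{-b})$, take $\psi(s)=(1+s)^{-\gamma}$. The series is then $O(r^{1+\gamma-b})$. □

### D.3. Proof of Corollary 2

Inequality (9) gives (3) with $\theta=c$. It also gives (6) with $\nu=0$ and any $\theta\ge\sqrt c$. Indeed, $c(\rho(i,j))\le\sqrt{c(d_i)c(d_j)}$ for $i\in K$ and $j\in L$. So the right-hand side of (9) is at most $S_KS_L$, where
$$S_K=\sum_{i\in K}\Lambda_i\sqrt{c(d_i)},\qquad S_L=\sum_{j\in L}\Lambda_j\sqrt{c(d_j)}.$$
Since $|\mathrm{Cov}(f,g)|\le1$,
$$|\mathrm{Cov}(f,g)|\le\sqrt{S_KS_L}\le(S_K+S_L)/2.$$
All the "if" statements now follow from Theorems 1, 4 and 5.

For the converse statements, truncate each $\xi_i$ at $\pm M$, where $M\ge1$. The truncation error has $L_2$ norm at most $CM^{-\delta/2}$, so
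$$c(r)\le M^2w(2,r)+CM^{-\delta/2}.$$
Optimizing over $M$ gives $c(r)\le Cw(2,r)^{\delta/(4+\delta)}$.

If $\xi$ is NED on a mixing input, then $w(2,r)\to0$ by Theorem 1. If the NED and mixing rates are fast, then $w(2,r)$ is fast by Lemma 3 with $s=\lfloor r/3\rfloor$. When $\Gamma=\mathbb Z$, the two neighborhoods in that argument are disjoint intervals, so the classical coefficient may be used instead. □
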